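# The Tableau Algorithm for $\mathcal{BALC}$ Is Quadruple Exponential

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayesian description logic $\mathcal{BALC}$ comes with a tableau algorithm that handles all worlds of a Bayesian network at once, by labelling assertions with contexts. This algorithm was stated to run in double exponential time. We show that its worst case is quadruple exponential. On a family of linear-size knowledge bases with $n$ independent Boolean variables, every order of rule applications yields at least $\exp_4(n-O(\log n))$ ABoxes, and every clash-free saturated ABox has at least $\exp_3(n-O(\log n))$ individuals. Here $\exp_j$ denotes $j$-fold exponentiation. For knowledge bases of polynomial size we prove upper bounds that match up to the logarithmic term. We then ask how much stronger blocking can help. With lazy unfolding, anywhere blocking, and up to $k$ blockers for each individual, the worst-case ABox size over $W=2^n$ worlds is $2^{W/k}$, up to factors polynomial in $n$ in the exponent. This variant is double exponential exactly when $k\ge W/n^{O(1)}$. The ExpTime-completeness of the logic itself is not affected.

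## 1 Introduction

Bayesian description logics attach to each axiom a context in which it must hold, and use a Bayesian network (BN) to say how likely the contexts are (Ceylan and Peñaloza 2017). Botha, Meyer and Peñaloza (2020) introduced $\mathcal{BALC}$, the member of this family based on $\mathcal{ALC}$. They proved that its consistency problem is ExpTime-complete, obtaining the upper bound by testing the worlds of the BN one at a time. Their main contribution is a tableau algorithm designed to avoid this enumeration. It labels each assertion with a context, so that one ABox can serve many worlds. They state that the algorithm takes double exponential time in the worst case, and conjecture that a goal-directed implementation would behave well in practice.

Labels of this kind come from axiom pinpointing (Lee et al. 2006; Baader and Peñaloza 2010a), and are also used in probabilistic reasoners (Zese et al. 2019). For some reasoning methods their cost is well understood. The automata-based approach preserves exponential time (Baader and Peñaloza 2010b). Labelling a consequence-based algorithm multiplies the bound on its rule applications by at most the number of valuations (Ozaki and Peñaloza 2018). For tableaux, Baader and Peñaloza (2010a) showed that labels can destroy termination, and that suitable forest tableaux with blocking do terminate. Without labels, it is known that blocking by ancestors can lead to ABoxes of double exponential size, and that anywhere blocking reduces them to exponential size in $\mathcal{ALC}$ (Buchheit et al. 1993; Motik et al. 2009). We know of no earlier lower bound for terminating labelled tableaux that exceeds these classical ones.

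In this paper we determine the worst case of the $\mathcal{BALC}$ algorithm. For $n$ Boolean variables and ontologies of size polynomial in $n$, the depth of an ABox, its size, and the number of rule applications are
$$\exp_2(n\pm O(\log n)),\qquad \exp_3(n\pm O(\log n)),\qquad \exp_4(n\pm O(\log n)).$$
The lower bounds hold for every order of rule applications, with one independent variable for each terminological axiom. The size bound holds for every clash-free saturated ABox, so it also applies to a goal-directed search for just one such ABox. On any single world of the same input, the unlabelled algorithm finds one of size $2^{O(n\log n)}$.

We then study how far the algorithm can be improved while it still creates one witness for all the worlds in a label. We allow lazy unfolding and anywhere blocking, and we let an individual be blocked by up to $k$ others, each responsible for some of the $W$ worlds. The worst-case size becomes exponential in $W/k$. Hence the double exponential time bound can be recovered in this way, but only with almost as many blockers as there are worlds.

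## 2 Preliminaries

We recall the logic and the algorithm of Botha et al. (2020). Logarithms are binary, $\exp_0(x)=x$, and $\exp_{j+1}(x)=2^{\exp_j(x)}$.

### 2.1 The Logic $\mathcal{BALC}$

$\mathcal{ALC}$ concepts are built from concept names using $\neg,\sqcap,\sqcup,\exists r$ and $\forall r$, with the usual semantics. We write $\forall r^e.C$ for $C$ preceded by $e$ copies of $\forall r$. The concepts $\bot$ and $\top$ abbreviate $J\sqcap\neg J$ and its negation, for a name $J$ used nowhere else. An axiom is a general concept inclusion (GCI) $C\sqsubseteq D$, or an assertion $C(a)$ or $r(a,b)$.

Fix a finite set of finite-valued random variables. A *world* assigns a value to each of them, and $W$ denotes the number of worlds. A *knowledge base* (KB) consists of a BN over these variables and a finite set $\mathcal O$ of labelled axioms $\alpha^\kappa$. The *context* $\kappa$ is a conjunction of conditions $X=c$. We write $X$ for $X=1$, and omit the empty context, which holds in all worlds. The *restriction* of $\mathcal O$ to a world $\omega$ is
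$$\mathcal O_\omega=\{\alpha\mid\alpha^\kappa\in\mathcal O,\ \omega\models\kappa\}.$$
Botha et al. show that a KB is consistent iff $\mathcal O_\omega$ has a model for each world $\omega$ of positive probability. In all our constructions the BN has no edges, and its variables are Boolean and uniformly distributed.

We assume that $\mathcal O$ contains an assertion, and keep all concepts in negation normal form. The *size* $s$ is the number of symbols in $\mathcal O$ when each GCI $C\sqsubseteq D$ is written as $\neg C\sqcup D$. It bounds the number of subconcepts and the number of individual names.

### 2.2 The Tableau Algorithm

The algorithm works with ABoxes in which each assertion has one label, built from contexts using $\wedge$ and $\vee$. We identify equivalent labels. An assertion *holds in* $\omega$ if $\omega$ satisfies its label. The *type* $\mathrm{tp}_\omega(x)$ is the set of concepts $C$ such that $C(x)$ holds in $\omega$.

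We call $\alpha^\phi$ *insertable* unless the ABox contains some $\alpha^\psi$ with $\phi\models\psi$. *Inserting* $\alpha^\phi$ adds it if $\alpha$ is absent, and otherwise replaces the label $\psi$ of $\alpha$ by $\phi\vee\psi$.

| Rule | Condition | Action |
|---|---|---|
| $\sqcap$ | $(C_1\sqcap C_2)(x)^\phi$ is present and some $C_i(x)^\phi$ is insertable | insert both |
| $\sqcup$ | $(C_1\sqcup C_2)(x)^\phi$ is present and both $C_i(x)^\phi$ are insertable | split into two ABoxes, inserting one in each |
| $\exists$ | $(\exists r.C)(x)^\phi$ is present, $x$ is not blocked, and for every $y$ at least one of $r(x,y)^\phi$, $C(y)^\phi$ is insertable | insert both for a new $y$ |
| $\forall$ | $(\forall r.C)(x)^\phi$ and $r(x,y)^\psi$ are present and $C(y)^{\phi\wedge\psi}$ is insertable | insert it |
| $\sqsubseteq$ | $(C\sqsubseteq D)^\kappa\in\mathcal O$, $x$ occurs, and $(\neg C\sqcup D)(x)^\kappa$ is insertable | insert it |

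*Figure 1. The expansion rules.*

An individual $y$ created by the $\exists$-rule is *anonymous*, and is a *child* of $x$. The *depth* of an ABox is the maximal length of a chain of children. An anonymous $y$ is *blocked* if it has an ancestor $x$, along role assertions, such that for every $C(y)^\psi$ in the ABox there is some $C(x)^\phi$ in it with $\psi\models\phi$. The original definition also lets named individuals be blocked, which is incorrect on inputs such as $\{r(a,a),(\exists r.\bot)(a)\}$. Sections 3 and 4 hold under either convention.

A *run* starts from the assertions of $\mathcal O$ and applies the rules of Figure 1, in any order, until every ABox is *saturated*; that is, until no rule applies. An ABox is *open in* $\omega$ if no type $\mathrm{tp}_\omega(x)$ contains a concept name together with its negation. It is *clash-free* if it is open in all worlds. The output is a context describing the worlds in which none of the final ABoxes is open.

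## 3 An Upper Bound

We begin with a quantitative form of the usual termination argument. It has to allow for labels that keep growing after an individual has received children. Throughout the paper, let $N=s(W+1)$. Note that $N\geq4$.

**Theorem 1.** *Let $\lambda=\log N+1$. In every run, each ABox has depth at most $\exp_2(\lambda)$ and at most $\exp_3(\lambda)$ individuals. The run has at most $\exp_4(\lambda)$ rule applications.*

*Proof.* Consider the chain of rule applications leading to one ABox. The *profile* of $x$ records, for each subconcept $C$, either the label of $C(x)$ or its absence. There are at most $(2^W+1)^s\le2^N$ profiles. Labels only become weaker, so the profile of an individual changes at most $N$ times. The $\exists$-rule is applied to an assertion at most once for each value of its label. Hence an individual has at most $N$ children.

Let $x_0,\dots,x_\ell$ be a chain of children. For $i<\ell$, let $\pi_i$ be the profile of $x_i$ when $x_{i+1}$ is created. Suppose $\pi_i=\pi_j$ with $i<j<\ell$. Since profiles only grow, $x_i$ blocks $x_j$ when $x_{j+1}$ is created, which is impossible. Thus $\ell\le2^N$, and the ABox has at most $N^{2^N+2}$ individuals.

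Every rule application changes a profile, if we count the creation of an individual as a change. The chain of applications therefore has length at most
$$N^{2^N+3}\le\exp_2(2N)=\exp_3(\lambda).$$
Each application replaces an ABox by at most two, which gives the last claim. ∎

For $n$ Boolean variables and $s$ polynomial in $n$, we have $\lambda=n+O(\log n)$. For $W=1$ the theorem gives the classical double exponential bound on the size of an ABox.

## 4 A Matching Lower Bound

It is not obvious that Theorem 1 can be tight. The $\sqsubseteq$-rule ignores the labels already present at an individual, and the $\sqcup$-rule picks the same disjunct in all the worlds of a label. Thus a GCI such as $A\sqsubseteq\forall r.B$ does not pass the label of $A$ on to $B$. We will instead store information in the labels of the edges.

Let $d\ge2$ and $n=2d+5$. Put $\Lambda=\exists r.A_1\sqcap\dots\sqcap\exists r.A_{2d}$. The KB $\mathcal K_n$ has the assertion $G(a)$ and the following $n$ GCIs, each with its own variable:
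$$
\begin{aligned}
&(\top\sqsubseteq\exists r.A_i)^{X_i} &&1\le i\le2d, &&(1)\\
&(\top\sqsubseteq\forall r^{d+1}.\Lambda)^{Z_1}, && &&(2)\\
&(\top\sqsubseteq\forall r^{d}.\exists r.E)^{Z_2}, && &&(3)\\
&(\top\sqsubseteq\forall r^{d}.\exists r.E_b)^{Y_b} &&b\in\{0,1\}, &&(4)\\
&(\top\sqsubseteq B_0\sqcup B_1)^{Z_3}. && &&(5)
\end{aligned}
$$
This KB has size $O(n)$. A single element with an $r$-loop, belonging to all concept names, is a model of all its restrictions.

**Theorem 2.** *Let $\mu=n-\log n-8$, and consider any run on $\mathcal K_n$. Every saturated ABox that is open in the world making all variables true has depth at least $\exp_2(\mu)$ and at least $\exp_3(\mu)$ individuals. The run produces at least $\exp_4(\mu)$ distinct such ABoxes.*

To prove this, we describe paths in the ABox by words, and then construct many words along which no blocking occurs.

For each $d$-element set $S\subseteq\{1,\dots,2d\}$, define a world $\omega_S$ as follows. The variable $X_i$ is true iff $i\in S$. The variable $Y_1$ is true iff $1\in S$, and $Y_0$ is true iff $1\notin S$. The variables $Z_1,Z_2,Z_3$ are true. Let $H_b$ be the family of those $S$ for which $Y_b$ is true. The families $H_0$ and $H_1$ are disjoint, and each has $h=\frac12\binom{2d}{d}$ members.

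We call $A_1,\dots,A_{2d},E,E_0,E_1$ *letters*. For each word $w$ and each $S$ we define a counter $c_S(w)\in\{0,\dots,d+1\}$, starting from $c_S(\varepsilon)=0$. After $w$, a letter is *enabled for $S$* in the following cases:

- $A_i$ is enabled iff $i\in S$ or $c_S(w)=d+1$;
- $E$ is enabled iff $c_S(w)\ge d$;
- $E_b$ is enabled iff $c_S(w)\ge d$ and $S\in H_b$.

Put $c_S(wL)=\min(c_S(w)+1,d+1)$ if $L$ is enabled for $S$, and $c_S(wL)=0$ otherwise. The family *stored* by $w$ is
$$\mathrm{st}(w)=\{S\mid c_S(w)=d+1\}.$$

**Example 3.** Let $d=2$. After $A_1A_2$, the counter of $\{1,2\}$ is 2 and all other counters are at most 1. A following $E$ raises the first to 3 and resets the others. Appending $A_1A_3E$ stores $\{1,3\}$ as well, and keeps $\{1,2\}$. In this way a path can collect any family of worlds, one world at a time.

**Definition 4 (good word).** A word is *good* if both of the following hold.

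1. Each of its letters is enabled, at its position, for at least one $S$.
2. Whenever $u$ and $v$ are non-empty prefixes that end in the same letter and $|u|<|v|$, we have $\mathrm{st}(v)\not\subseteq\mathrm{st}(u)$.

Letters are asserted only by the $\exists$-rule. Hence each anonymous individual carries exactly one letter, and $a$ carries none. The letters on the path from $a$ to an individual form its *address*.

**Lemma 5.** *Let $\mathcal A$ be a saturated ABox of a run on $\mathcal K_n$ that is open in the all-true world. Then every good word is the address of an individual of $\mathcal A$.*

*Proof.* All labels are monotone, so every assertion of $\mathcal A$ holds in the all-true world. Hence $\mathcal A$ contains no assertion $\bot(x)$. By saturation, for each GCI $(\top\sqsubseteq D)^\kappa$ and each individual $x$, the assertion $D(x)$ holds in all worlds satisfying $\kappa$.

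Let $c_S(x)$ be the largest $c\le d+1$ such that the path from $a$ to $x$ ends with $c$ edges that hold in $\omega_S$. Consider a GCI $(\top\sqsubseteq\forall r^e.C)^\kappa$ among (2)–(4). For $0\le j\le e$, we have
$$\forall r^{e-j}.C\in\mathrm{tp}_{\omega_S}(x)\quad\text{iff}\quad\omega_S\models\kappa\ \text{ and }\ c_S(x)\ge j.\qquad(6)$$
This follows by induction on $j$. For $j=0$, the concept arises only from the GCI itself. For $j>0$, it arises only from the $\forall$-rule on the unique edge entering $x$, and $\mathcal A$ is saturated under that rule.

The concept $\exists r.A_i$ arises exactly from (1) and from $\Lambda$. Together with (6), this gives two facts about any individual $x$ and word $u$ with $c_S(x)=c_S(u)$ for all $S$:

- (a) $\exists r.L\in\mathrm{tp}_{\omega_S}(x)$ iff $L$ is enabled for $S$ after $u$;
- (b) $\Lambda\in\mathrm{tp}_{\omega_S}(x)$ iff $S\in\mathrm{st}(u)$.

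Let $w$ be good. We construct a path of individuals $x_v$, one for each prefix $v$ of $w$, such that $x_v$ has address $v$ and $c_S(x_v)=c_S(v)$ for all $S$. Start with $x_\varepsilon=a$. Suppose that $x_v$ is constructed and that $vL$ is a prefix of $w$.

If an ancestor $x_u$ blocked $x_v$, it would carry the same letter, and (b) would give $\mathrm{st}(v)\subseteq\mathrm{st}(u)$. This contradicts goodness, so $x_v$ is not blocked. By (a) and goodness, $\mathcal A$ contains $(\exists r.L)(x_v)^\phi$ for some $\phi$. By saturation, $x_v$ has a child $y$ with letter $L$ whose edge label $\psi$ satisfies $\phi\models\psi$.

This child was created for $(\exists r.L)(x_v)$, and edge labels never change. Hence $\psi$ is a label that this assertion had at some point, and $\psi\models\phi$. By (a), the edge holds in $\omega_S$ iff $L$ is enabled for $S$. We can therefore take $x_{vL}=y$. ∎

A path along which the stored family only grows has at most exponential length before it is blocked. To obtain longer paths we must also erase worlds, without ever returning to a subfamily of an earlier one under the same letter. We keep a fresh family in one of $H_0,H_1$ while the next family is being written in the other.

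**Lemma 6.** *Let $m=\lfloor h/2\rfloor$ and $R=\binom hm$. There are at least $(R!)^2$ good words of length at least $R$.*

*Proof.* Call a word *clean* if each of its counters is $0$ or $d+1$. For $T=\{i_1<\dots<i_d\}$, let $u_T=A_{i_1}\cdots A_{i_d}$.

Suppose that $w$ is clean and that $T\in H_b\setminus\mathrm{st}(w)$. While $u_T$ is read after $w$, counters equal to $d+1$ keep their value, and no other counter reaches $d+1$. A counter $c_S$ that starts at $0$ ends at $d$ iff $T\subseteq S$, that is, iff $S=T$. Hence $wu_TE$ and $wu_TE_b$ are clean, and
$$\mathrm{st}(wu_TE)=\mathrm{st}(w)\cup\{T\},\qquad\mathrm{st}(wu_TE_b)=(\mathrm{st}(w)\cup\{T\})\cap H_b.\qquad(7)$$
All the appended letters are enabled for $T$.

For an $m$-element family $F=\{T_1,\dots,T_m\}\subseteq H_b$, listed in some fixed order, let
$$v_F=u_{T_1}E\;u_{T_2}E\cdots u_{T_{m-1}}E\;u_{T_m}E_b.$$
Let $F_1,\dots,F_{2R}$ list, without repetition, the $m$-element subfamilies of $H_1$ at the odd positions and those of $H_0$ at the even positions. There are $(R!)^2$ such lists, and they give distinct words $w=v_{F_1}\cdots v_{F_{2R}}$. We show that each $w$ is good.

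A prefix of $w$ is in *stage $j$* if it contains exactly $j$ occurrences of letters from $\{E_0,E_1\}$. Put $F_0=\emptyset$. By (7) and induction, the word $v_{F_1}\cdots v_{F_j}$ is clean and stores $F_j$. Moreover, every prefix in stage $j$ stores $F_j\cup F'$ for a proper subfamily $F'$ of $F_{j+1}$, where $F'=\emptyset$ if $j=2R$. The same induction gives the first condition of Definition 4.

For the second condition, let $u$ and $v$ be non-empty prefixes with $|u|<|v|$ and $\mathrm{st}(v)\subseteq\mathrm{st}(u)$. Let them be in stages $i\le j$.

Suppose that $i<j$. Then $F_j\subseteq F_i\cup F'$ with $F'\subsetneq F_{i+1}$. One of $F_i,F'$ is contained in $H_0$ and the other in $H_1$. Since $F_j$ lies within one half, it is contained in $F_i$ or in $F'$. The first is impossible because $|F_i|\le m=|F_j|$ and $F_i\ne F_j$. The second is impossible because $|F'|<m$.

Hence $i=j$. Within a stage, the stored family never shrinks, and it grows at every $E$. Thus the letters of $v$ after $u$ all belong to a single block $u_T$. The last letter of $u$ is an earlier letter of this block, or one of $E,E_0,E_1$. In both cases it differs from the last letter of $v$. ∎

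*Proof of Theorem 2.* Since $\binom{2d}{d}\ge4^d/(2d+1)$, we have $m\ge h/4\ge2^{n-8}/n=2^\mu$. Therefore
$$R\ge(h/m)^m\ge\exp_2(\mu),\qquad(R!)^2\ge2^R\ge\exp_3(\mu).$$
Lemmas 5 and 6 now give the bounds on depth and size.

To count the ABoxes, follow the run from the initial ABox. At each split on a concept $\bot\sqcup D$, take the side of $D$. At each split on $B_0\sqcup B_1$, take either side. Every such descent ends in a clash-free saturated ABox, which has at least $\exp_3(\mu)$ individuals. By (5), the descent makes exactly one free choice for each individual. There are thus at least $\exp_4(\mu)$ descents.

Two descents that separate at $x$ end in different ABoxes, since one contains $B_0(x)$ and the other does not. ∎

The growth is caused by the labels. Run the unlabelled algorithm on any one restriction of $\mathcal K_n$, using the $\exists$-rule only when no other rule applies. In a clash-free saturated ABox, the concepts of an individual at depth greater than $d$ are determined by its letter and by the choice, if any, between $B_0$ and $B_1$. The ABox therefore has depth $O(n)$ and $2^{O(n\log n)}$ individuals. Adding the labels raises its size by two exponentials.

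## 5 Stronger Blocking

The construction above uses two features that an implementation may drop. GCIs are added to every individual regardless of its labels, and only ancestors may block. We now allow both to be changed.

Call a GCI *unfoldable* if its left-hand side is a concept name or a conjunction of two concept names. The algorithm *with unfolding* treats these GCIs by the standard technique of lazy unfolding with binary absorption (Hudek and Weddell 2006). In place of the $\sqsubseteq$-rule, it uses $(A\sqcap A'\sqsubseteq D)^\kappa$, $A(x)^\phi$ and $A'(x)^\psi$ to insert $D(x)^{\kappa\wedge\phi\wedge\psi}$, whenever this is insertable. A single name is treated as the case $A=A'$.

Different worlds may have different models, so they need not use the same blocker. To exclude cyclic blocking, we rank the individuals. Named individuals have rank 0. The rank of an anonymous individual is the time at which it received its first child, or $\infty$ if it has none. Write $x\prec y$ if $x$ has smaller rank than $y$. All ancestors of an anonymous individual precede it in this order.

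**Definition 7 ($k$-blocking).** Let $1\le k\le W$. An anonymous individual $y$ is *anywhere $k$-blocked* if there is a set of at most $k$ individuals $x\prec y$ such that, for every world $\omega$, some member $x$ of the set has $\mathrm{tp}_\omega(y)\subseteq\mathrm{tp}_\omega(x)$. It is *ancestor $k$-blocked* if this set can be chosen among its ancestors.

Ancestor 1-blocking is the original condition, except that it ignores assertions with unsatisfiable labels.

**Theorem 8.** *Let $M=k\cdot2^{s\lceil W/k\rceil}$. With or without unfolding, every ABox has at most $(s+M)(N+1)$ individuals under anywhere $k$-blocking, and at most $N^{M+3}$ under ancestor $k$-blocking. Each of these variants terminates, and its output is satisfied exactly by the worlds $\omega$ for which $\mathcal O_\omega$ is inconsistent.*

*Proof.* Partition the worlds into groups $U_1,\dots,U_k$ of size at most $\lceil W/k\rceil$. When an anonymous $y$ receives its first child, let it record the $k$ pairs
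$$\bigl(j,(\mathrm{tp}_\omega(y))_{\omega\in U_j}\bigr),\qquad1\le j\le k.$$
There are at most $M$ possible pairs. If all $k$ had been recorded before, the individuals that recorded them would anywhere $k$-block $y$, because types only grow. So under anywhere $k$-blocking, at most $M$ anonymous individuals have children. Under ancestor $k$-blocking the same argument applies along each path, and bounds the depth by $M+1$. As in Theorem 1, each individual has at most $N$ children and its profile changes at most $N$ times. This gives the size bounds and termination.

Fix a world $\omega$, and suppose that $\mathcal O_\omega$ has a model. Every rule preserves the following property: for some ABox, the anonymous individuals can be interpreted in this model so that all assertions holding in $\omega$ are satisfied. Hence some final ABox is open in $\omega$.

Conversely, let a saturated ABox be open in $\omega$. By following blockers downwards in $\prec$, choose for each $y$ an unblocked $y^*$ with $\mathrm{tp}_\omega(y)\subseteq\mathrm{tp}_\omega(y^*)$. Take $y^*=y$ if $y$ is unblocked. Define an interpretation on the individuals by
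$$A^{\mathcal I}=\{y\mid A\in\mathrm{tp}_\omega(y)\},\qquad r^{\mathcal I}=\{(y,z)\mid r(y^*,z)\text{ holds in }\omega\}.$$
By induction on $C$, if $C\in\mathrm{tp}_\omega(y)$ then $y\in C^{\mathcal I}$. The case of negated names uses openness. The cases $\sqcap,\sqcup$ use saturation at $y$, and the cases $\exists,\forall$ use saturation at $y^*$.

The assertions of $\mathcal O_\omega$ are satisfied, since named individuals are unblocked. Its GCIs are satisfied by saturation under the $\sqsubseteq$-rule or the unfolding rule. For the latter, note that a concept name is true exactly where it occurs in the type. ∎

For $k=W$ we have $M=W2^s$. Anywhere $W$-blocking thus gives ABoxes of exponential size and a run of double exponential length. We show next that a much smaller $k$ does not suffice.

## 6 The Cost of Sharing

We now let every world run its own finite automaton on the paths of the ABox. Call a KB *binary* if it has the following form:

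- its assertions have the form $A(a)$ with the empty context, and include $G(a)$;
- it contains $G\sqsubseteq\exists r_0.G\sqcap\exists r_1.G$ with the empty context;
- its other GCIs are unfoldable, and their right-hand sides contain none of $\exists$, $\sqcup$ and $G$.

The lower bounds in this section depend only on the final ABox, and not on the rules that produced it.

**Definition 9 (shared tree).** Let $U$ be a non-empty set of worlds. A finite labelled ABox is a *$(U,k)$-tree* for a binary KB if the following hold.

1. Its role assertions form a tree with root $a$, and each edge carries exactly one of $r_0,r_1$. All role assertions, and $G(x)$ for every individual $x$, hold throughout $U$.
2. It is open in each $\omega\in U$. The assertions holding in $\omega$ include those of $\mathcal O_\omega$, and are closed under the unlabelled $\sqcap$-, $\forall$- and unfolding rules for $\mathcal O_\omega$.
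3. There is a strict partial order $\prec$ on the individuals with the following property. If $y$ lacks an $r_0$-child or an $r_1$-child, then there are at most $k$ individuals $x\prec y$ such that, for each $\omega\in U$, one of them has $\mathrm{tp}_\omega(y)\subseteq\mathrm{tp}_\omega(x)$.

The tree is *ancestral* if $\prec$ can be taken to be the ancestor relation.

**Lemma 10.** *Run the algorithm with $k$-blocking on a binary KB, with or without unfolding. Every saturated ABox that is open throughout $U$ is a $(U,k)$-tree. Under ancestor $k$-blocking it is ancestral.*

*Proof.* By induction on the run, all role assertions and all assertions of $G$, $\exists r_0.G$ and $\exists r_1.G$ have the label true. This gives the first condition. The second follows from saturation. If unfolding is not used, note that an open saturated type containing $A$, $A'$ and $\neg A\sqcup\neg A'\sqcup D$ also contains $D$. In particular, every individual carries both existential restrictions. One that lacks a child must therefore be blocked, which gives the third condition. ∎

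In this section, the *address* of an individual is the word in $\{0,1\}^*$ given by the roles on the path to it. Suppose that each world $\omega$ has a deterministic automaton over $\{0,1\}$, and let $\delta_\omega(w)$ be its state after reading $w$. A binary KB *simulates* these automata if all its restrictions are consistent and, in every $(U,k)$-tree,
$$\mathrm{tp}_\omega(y)\subseteq\mathrm{tp}_\omega(x)\quad\text{implies}\quad\delta_\omega(v)=\delta_\omega(u)$$
whenever $\omega\in U$ and $x,y$ have addresses $u,v$.

The *state vector* of a word $w$, and of an individual with address $w$, is $(\delta_\omega(w))_{\omega\in U}$. The pigeonhole principle applied to Definition 9(3) gives the following.

**Lemma 11.** *In a $(U,k)$-tree for a simulating KB, let $y$ lack an $r_0$-child or an $r_1$-child. Then some $x\prec y$ has a state vector that agrees with that of $y$ in at least $\lceil|U|/k\rceil$ worlds.*

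We first treat ordinary blocking, where $k=1$. Here sharing is expensive even if each world has a very small model. We identify the worlds over $X_0,\dots,X_{n-1}$ with words $\omega_0\cdots\omega_{n-1}$.

**Theorem 12.** *For every $n\geq1$ there is a binary KB $\mathcal L_n$ over $n$ variables, with $O(n)$ axioms and size $O(n^2)$, such that:*

1. *all left-hand sides are concept names, and every restriction has a model with $4n$ elements;*
2. *every $(U,1)$-tree has at least $2^{|U|}$ individuals;*
3. *every ancestral $(U,1)$-tree has at least $\exp_2(|U|-1)$ individuals.*

*Proof.* The automaton of $\omega$ cuts its input into blocks of length $n$, and keeps the parity of the number of blocks equal to $\omega$. Its states are the triples $(i,e,p)$ with $0\le i<n$ and $e,p\in\{0,1\}$. It starts in $q_0=(0,1,0)$. On reading $b$, let $e'=1$ if $e=1$ and $b=\omega_i$, and let $e'=0$ otherwise. The next state is $(i+1,e',p)$ if $i<n-1$, and $(0,1,(p+e')\bmod2)$ if $i=n-1$.

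Besides the two axioms for $G$, the KB contains $A_{q_0}(a)$ and the GCIs
$$(A_q\sqsubseteq\forall r_b.A_{q'})^{X_i=c},\qquad A_q\sqsubseteq\textstyle\mathop{\sqcap}_{q''\ne q}\neg A_{q''}.$$
Here $q=(i,e,p)$ ranges over the states, $b,c\in\{0,1\}$, and $q'$ is the successor of $q$ on $b$ when $\omega_i=c$.

The automaton of $\omega$, with $G$ true everywhere, is a model of the restriction to $\omega$. In a $(U,k)$-tree, induction on the address $w$ of $x$ shows that $A_{\delta_\omega(w)}\in\mathrm{tp}_\omega(x)$ for $\omega\in U$. By openness, this type contains no other $A_q$. Hence $\mathcal L_n$ simulates the automata.

For the second claim, take any state vector that occurs in the tree. By Lemma 11, a $\prec$-minimal individual with that vector has both children. By induction, the state vector of every word occurs. Reading the block $\omega$ flips the parity in world $\omega$ and in no other world. Thus all $2^{|U|}$ vectors of parities occur.

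For the third claim, Lemma 11 shows that a word is an address whenever its prefixes have distinct state vectors. A concatenation of blocks from $U$ describes a walk from the origin in the hypercube $\{0,1\}^U$. If the walk never repeats a vertex, then any two prefixes differ in their parities or in their position within a block. So the word is an address.

To count such walks, fix a Hamiltonian path from the origin in the subcube given by $|U|-1$ of the coordinates. At each of its $2^{|U|-1}$ vertices, we may choose whether to flip the remaining coordinate before moving on. This gives $\exp_2(|U|-1)$ distinct walks without repeated vertices. ∎

With unfolding, a run on $\mathcal L_n$ never splits. By Theorem 8 its only ABox is open in all worlds. This ABox has at least $2^{2^n}$ individuals under anywhere 1-blocking, and triple exponential size under ancestor 1-blocking.

The latter bound also holds for pinpointing tableaux that unfold concept names and block an individual when an ancestor has equivalent labels, in the style of Zese et al. (2019). Give each axiom of $\mathcal L_n$ its own variable, and identify $\omega$ with the valuation that selects $\mathcal O_\omega$. After the descendants of blocked individuals are deleted, the saturated tableau is an ancestral $(U,1)$-tree, where $U$ is the set of all $2^n$ worlds.

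For larger $k$ we need state vectors that disagree in almost all worlds. We obtain them from the polynomial fingerprints of Rabin (1981). The principle that large distance prevents one vector from being covered by a few others is familiar from frameproof codes (Boneh and Shaw 1998).

Let $n\ge4$. For each world, put $p_\omega=z^n+\sum_{i<n}\omega_iz^i\in\mathbb F_2[z]$. Let $I$ be the set of worlds for which $p_\omega$ is irreducible. The polynomial $z^{2^n}-z$ is the product of the monic irreducible polynomials whose degree divides $n$. Two of them are linear, and those of degree less than $n$ have total degree at most $\sum_{e\le n/2}2^e\le2^{n-1}$. Hence
$$2^{n-1}\le n|I|\le2^n-2.\qquad(8)$$

**Theorem 13.** *For every $n\ge4$ there is a binary KB $\mathcal M_n$ over $n$ variables, of size $O(n)$ and with all restrictions consistent, that has the following property. Let $\emptyset\ne U\subseteq I$, $k\geq1$ and $m=\lceil|U|/k\rceil$. Then every $(U,k)$-tree has at least $2^{nm}$ individuals, and every ancestral one has at least $\frac12\exp_2(m)$.*

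*Proof.* For $w=w_1\cdots w_j$, let $f_w=\sum_{t=1}^jw_tz^{j-t}$. We use the automata with
$$\delta_\omega(w)=\bigl(f_w\bmod p_\omega,\ \min(|w|,2^n-1)\bigr).$$
A state consists of $2n$ bits, all initially 0. Since $f_{wb}=zf_w+b$, the first component is updated by a shift and a conditional addition of $p_\omega$. The second is a counter that stops at its maximum. Hence a circuit with $O(n)$ binary gates computes both successor states from the current state and $\omega$.

For each input or gate $g$, take concept names $P_{g,0}$ and $P_{g,1}$. Besides the two axioms for $G$, the KB contains the following, for all bits $b,c,c_1,c_2$:

- $P_{g,0}(a)$ and $P_{g,0}\sqsubseteq\neg P_{g,1}$, for each state input $g$;
- $(G\sqsubseteq P_{g,c})^{X_i=c}$, where $g$ is the input for $\omega_i$;
- $P_{g_1,c_1}\sqcap P_{g_2,c_2}\sqsubseteq P_{g,g(c_1,c_2)}$, for each gate $g$ with arguments $g_1,g_2$;
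- $P_{g',c}\sqsubseteq\forall r_b.P_{g,c}$, where $g'$ computes the value of the state input $g$ after reading $b$.

The automaton of $\omega$ is a model of the restriction to $\omega$, if each $P_{g,c}$ is interpreted by evaluating the circuit. In a $(U,k)$-tree, induction on addresses shows that each type contains the names for the correct state bits. By openness it does not contain the opposite names. So $\mathcal M_n$ simulates the automata. Note that $nm\le2^n-2$ by (8).

For the first bound, we show that every word of length at most $nm$ is an address. Let $w$ be an address with $|w|<nm$, and let $y$ be a $\prec$-minimal individual with this address. Suppose that $y$ lacks a child. By Lemma 11, some $x\prec y$, with address $u$, agrees with $y$ in $m$ worlds. The counter gives $|u|=|w|$. The polynomial $f_u-f_w$ has degree less than $nm$, and is divisible by $m$ distinct irreducible polynomials of degree $n$. It is therefore zero, and $u=w$. This contradicts the choice of $y$. Thus $w0$ and $w1$ are addresses, and the claim follows by induction.

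For the second bound, choose a word $w$ of length $\ell=2^m$ uniformly at random. Call a pair $i<j\le\ell$ *bad* if the prefixes $u,v$ of lengths $i,j$ have state vectors that agree in at least $m$ worlds. By the counter, this requires $i\ge2^n-1$, and hence $j>nm$.

Fix such $i,j$ and a set of $m$ worlds from $U$. Let $p$ be the product of their polynomials, which has degree $nm$. Agreement in these worlds implies that $p$ divides
$$f_v-f_u=\sum_{t\le i}w_t\,(z^{j-t}-z^{i-t})+\sum_{i<t\le j}w_t\,z^{j-t}.$$
The polynomial multiplying $w_t$ has degree exactly $j-t$. Those for the last $nm$ values of $t$ therefore form a basis of $\mathbb F_2[z]/(p)$. Whatever the other bits are, $p$ divides $f_v-f_u$ with probability $2^{-nm}$.

By (8), a given pair is thus bad with probability at most
$$\binom{|U|}{m}2^{-nm}\le(2^n/n)^m\,2^{-nm}\le4^{-m}.$$
There are at most $\ell^2/2=4^m/2$ pairs with $i\ge1$. So at least half of all words of length $\ell$ have no bad pair. By Lemma 11, each of these words is an address in every ancestral $(U,k)$-tree. ∎

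Combining this with Theorem 8 gives the announced trade-off.

**Corollary 14.** *Let $n\ge4$, $W=2^n$ and $1\le k\le W$.*

1. *With unfolding, every run on $\mathcal M_n$ ends with an ABox of at least $2^{W/(2k)}$ individuals under anywhere $k$-blocking, and of at least $\frac12\exp_2(W/(2nk))$ under ancestor $k$-blocking. For all KBs of size $s\ge n$ over $n$ Boolean variables, the respective upper bounds are $2^{O(sW/k)}$ and $\exp_2(O(sW/k))$.*
2. *Consider a run on $\mathcal M_n$ with either form of $k$-blocking, with or without unfolding. If each world has an open ABox among $t$ given saturated ABoxes, then one of these has at least $2^{W/(2tk)}$ individuals.*
3. *Let $k$ be a function of $n$, and use unfolding and anywhere $k$-blocking. The number of rule applications on KBs of polynomial size over $n$ Boolean variables is bounded by $\exp_2(n^{O(1)})$ iff $k\ge W/n^{O(1)}$.*

*Proof.* For (1), the run never splits, so by Theorem 8 its final ABox is open in all worlds. Apply Lemma 10 and Theorem 13 with $U=I$, and use (8). The upper bounds are those of Theorem 8.

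For (2), one of the $t$ ABoxes is open in at least $|I|/t$ worlds of $I$. Take these worlds as $U$.

For (3), a chain of rule applications has length at most $N$ times the number of individuals. By (1), the condition on $k$ is sufficient. For necessity, add $G\sqsubseteq B_0\sqcup B_1$ to $\mathcal M_n$. In any final ABox, delete the assertions that mention $B_0$ or $B_1$. For each $\omega$, the remaining assertions that hold in $\omega$ are true in the automaton model, so the result is open in all worlds. The deletion preserves inclusions between types. Hence the result is an $(I,k)$-tree for $\mathcal M_n$, and has at least $2^{W/(2k)}$ individuals. Each individual causes one split. Counting descents as in Theorem 2 gives at least $\exp_2(W/(2k))$ ABoxes. ∎

The second item covers goal-directed searches that use different ABoxes for different worlds. On $\mathcal M_n$, they can keep to ABoxes of size $2^{n^{O(1)}}$ only if $tk\ge W/n^{O(1)}$. Up to a polynomial factor, they must divide the worlds into as many groups as enumeration does.

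## 7 Conclusions

The tableau algorithm for $\mathcal{BALC}$ has a quadruple exponential worst case, and neither the order of its rules nor the choice of a branch avoids ABoxes of triple exponential size. Lazy unfolding and ordinary anywhere blocking still leave ABoxes of double exponential size, even when every world has a model of linear size. Allowing each world its own blocker gives a correct algorithm with the double exponential running time stated by Botha et al. For the variant with unfolding, we have shown that this number of blockers is necessary up to a polynomial factor.

These bounds count individuals and ABoxes. They are therefore unaffected by compact representations of the labels, such as the decision diagrams proposed by Botha et al. as a next step. They are worst-case bounds, and do not decide the conjecture that the algorithm behaves well on practical inputs.

Our lower bounds concern procedures that create one witness for all the worlds in the label of an existential restriction. They do not apply to a procedure that splits a witness by context. A natural task for future work is to find a splitting rule that guarantees exponential time and still shares individuals between worlds whose models are similar.
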